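# Minimax Rates of Nash Equilibrium Seeking in Fixed-Dimensional Networked Games with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a Nash equilibrium can be found under intermittent communication. There are $N$ players with actions in $\mathbb R^d$, where $N$ and $d$ are fixed. The game is strongly monotone with Lipschitz partial gradients, and its equilibrium lies in a known ball. Each player evaluates its own partial gradient $q$ times per step, while message size and other computation are unrestricted. For every schedule of directed links, an explicit recursion gives the logarithm of the minimax error up to multiplicative and additive constants. One deterministic strategy that does not know the schedule attains this value. As $q\to\infty$, the minimax error after $t$ steps is $q^{-J(t)/(d(N-1))+o(1)}$, where $J(t)$ is the expected length of a random walk that runs backward through the schedule. If all links switch together with average communication ratio $\vartheta\to0$, the best exponential rate over all schedules and strategies is $(1+o(1))\,\vartheta\ln(1/\vartheta)/(d(N-1)\bar\rho)$, where $\bar\rho$ is the mean distance of the strongly connected graph. Sharp constants are also obtained for periodic and quasi-periodic communication with long periods.

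**Keywords:** Nash equilibrium seeking, Networked games, Intermittent communication, Average communication ratio, Minimax rate

## 1 Introduction

In a networked game, each player knows only its own payoff and learns about the others through a communication graph. Consensus-based strategies find the Nash equilibrium of a strongly monotone game exponentially fast over fixed graphs [2], over uniformly connected time-varying graphs [3, 4], and over digital channels [5].

Zhai, Yuan and Su [1] considered links that are silent for part of the time. They treated periodic communication, quasi-periodic communication, and communication constrained only by an average communication ratio (ACR). In each case they gave a sufficient condition under which one continuous-time strategy converges exponentially. Their aim was to allow communication at arbitrary times and to reduce its cost. This raises the question of what accuracy a given schedule permits when any strategy may be used.

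The answer depends on how silent time is spent. In [1] the estimates are frozen during a silent interval, so each player uses its gradient at a single point throughout. A player could instead explore its payoff at many profiles that may later prove relevant. Earlier work on the limits of such local computation falls into two groups.

1) Dimension-free bounds are known for optimization over fixed and time-varying networks [6, 7], for general dependency graphs [8], and for distributed saddle problems [9]. Local updates in games are analyzed in [10]. The lower bounds in this group use instances of large dimension. They do not apply to games with a few scalar or planar actions, such as those in [1].

2) In fixed dimension, trade-offs between rounds and work are known for path search in trees [11], for Brouwer fixed points [12], and for distributed linear programming [13]. These results concern a single searcher or synchronous rounds through a coordinator. They do not cover players whose information has different ages.

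This paper treats fixed dimension and arbitrary schedules, in a sampled-time model with $q$ gradient evaluations per player and step. Its contributions are the following.

1) A recursion, called the precision clock, is shown to determine the minimax log-error on every schedule up to constants (Theorem 1). One strategy attains it without knowing the schedule. The converse holds for all randomized strategies, even those that know the schedule in advance. Necessary and sufficient conditions for convergence and for exponential convergence of the minimax error follow (Corollary 1).

2) As $q\to\infty$, the exact exponent of the minimax error is found for every schedule and every horizon (Theorem 2).

3) For links that switch together, as in [1], sharp rates are found in the limit of rare communication. They cover periodic schedules, the worst quasi-periodic schedule, and the best schedule with a given ACR (Theorems 3 and 4). The graph enters only through a mean distance.

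Several ingredients are classical. The strategy combines Lipschitz exclusion [14, 15] with farthest-point sampling [16]. The time stamps are vector clocks [17], and the hard games encode pointer chasing [18] on a tree. The induction in the converse is modeled on the proof of the local lemma [19] and on the counting argument in [20].

Section 2 formulates the problem. Section 3 presents the strategy and proves the results. Section 4 works out examples, and Section 5 concludes.

*Notations:* $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $a_+=\max\{a,0\}$. We write $D=Nd$ and $\nu=(N-1)d$. A vector in $\mathbb R^D$ has $N$ blocks of size $d$, indexed by subscripts.

## 2 Problem Formulation

### 2.1 Graph Theory

The players form a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with $\mathcal N=\{1,\dots,N\}$ and $N\ge2$. A link $(j,i)$ carries messages from $j$ to $i$.

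**Assumption 1.** $\mathcal G$ is strongly connected.

Let $\mathrm{dist}(j,i)$ be the length of a shortest path from $j$ to $i$. For an integer $\theta\ge1$, define
$$
\bar\rho_\theta=\frac1{N(N-1)}\sum_{i\ne j}\left\lceil\frac{\mathrm{dist}(j,i)}{\theta}\right\rceil,\qquad \Gamma_\theta=\frac1{\nu\bar\rho_\theta}. \tag{1}
$$
Thus $\bar\rho_1$ is the mean distance of $\mathcal G$.

### 2.2 Game Theory

Player $i$ chooses $x_i\in\mathbb R^d$ to maximize $f_i(\mathbf x)$, where $\mathbf x=(x_1,\dots,x_N)$. Let $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. Constants $0<\beta<\alpha$ are fixed throughout.

**Assumption 2.** Each $f_i$ is of class $\mathcal C^2$, and for all $\mathbf x,\mathbf z\in\mathbb R^D$,
$$
|F_i(\mathbf x)-F_i(\mathbf z)|\le\alpha|\mathbf x-\mathbf z|,\qquad
(\mathbf x-\mathbf z)^\top\big(F(\mathbf x)-F(\mathbf z)\big)\le-\beta|\mathbf x-\mathbf z|^2 .
$$

For $d=1$ these are the payoff assumptions of [1]. They imply that the game has a unique Nash equilibrium $\mathbf x^*$, which is the zero of $F$, and that
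$$
|F(\mathbf x)-F(\mathbf z)|\ge\beta|\mathbf x-\mathbf z|. \tag{2}
$$

**Assumption 3.** $|\mathbf x^*|\le1$.

Let $\mathscr C$ be the class of games that satisfy Assumptions 2 and 3.

### 2.3 Intermittent Communication

**Definition 1.** A *schedule* is a sequence of link sets $\mathcal E(t)\subseteq\mathcal E$, $t=1,2,\dots$. It is *synchronous* if each $\mathcal E(t)$ is either $\mathcal E$ (a communication step) or $\emptyset$ (a silent step). Under a *strategy*, step $t$ has three parts.

1. Each player $i$ evaluates $F_i$ at $q$ points of $\mathbb R^D$, chosen one after another.
2. Each link in $\mathcal E(t)$ carries an arbitrary message. These messages are sent simultaneously.
3. Each player $i$ chooses an action $x_i(t)$.

A player learns about the game only from its own evaluations and the messages it receives.

The minimax error of a schedule is
$$
\varepsilon_{\rm opt}(t)=\inf_{\text{strategies}}\ \sup_{\mathscr C}\ \mathbb E\,|\mathbf x(t)-\mathbf x^*| .
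$$
The strategies in the infimum may use shared randomness and may depend on $t$ and on the whole schedule.

For $j\ne i$, consider the walks from $j$ to $i$ whose links are active at steps $s_1<\dots<s_k\le t$. Let $\tau_{ij}(t)$ be the largest possible $s_1$, or $0$ if there is no such walk. Put $\tau_{ii}(t)=t$. At the end of step $t$, player $i$ can have been influenced only by the evaluations of player $j$ in steps up to $\tau_{ij}(t)$. Each $\tau_{ij}$ is nondecreasing, and concatenation of walks gives
$$
1\le s\le\tau_{ij}(t)\quad\Longrightarrow\quad\tau_{jl}(s-1)\le\tau_{il}(t)\ \text{ for all } l. \tag{3}
$$

**Definition 2.** The *precision clock* of speed $\lambda>0$ is defined by $p_i(0)=0$, $p_{ij}(t)=p_j(\tau_{ij}(t))$ and
$$
\int_{p_i(t-1)}^{p_i(t)}\exp\Big(d\sum_{j\ne i}\big(\zeta-p_{ij}(t-1)\big)_+\Big)\,\mathrm d\zeta=\lambda. \tag{4}
$$
Its value at step $t$ is $\Psi_\lambda(t)=\min_{i,j}p_{ij}(t)$.

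**Remark 1.** Suppose that player $i$ has confined the equilibrium to a set on which $|F_j|\lesssim e^{-p_{ij}}$ for every $j$. To refine its own precision to $e^{-\zeta}$, it samples the part of this set where $F_i\approx0$, with mesh $e^{-\zeta}$. The integrand in (4) is the order of the number of mesh points.

**Lemma 1.**

(a) $0<p_i(t)-p_i(t-1)\le\lambda$. For $L\ge1$, $\Psi_\lambda\le\Psi_{L\lambda}\le L\Psi_\lambda$.

(b) Suppose that $p_{ij}(s)\ge a_j$ for all $j$, that $b\ge a_i$, and that $(b-a_i)\exp\big(d\sum_{j\ne i}(b-a_j)_+\big)\le\lambda\ell$. Then $p_i(s+\ell)\ge b$.

(c) If $p_{ij}(s+\ell-1)\le a_j\le\infty$ for all $j\ne i$, then
$$
\int_{p_i(s)}^{p_i(s+\ell)}\exp\Big(d\sum_{j\ne i}(\zeta-a_j)_+\Big)\mathrm d\zeta\le\lambda\ell .
$$

*Proof.* The integrand in (4) is at least $1$, which bounds the increments. The solution $p_i(t)$ is nondecreasing in $\lambda$ and in every $p_{ij}(t-1)$, including $j=i$. By induction, the clock is monotone in $\lambda$. A change of variable shows that the clock of speed $L\lambda$, divided by $L$, satisfies (4) with "$\le\lambda$". By the same induction, it lies below the clock of speed $\lambda$. This proves (a).

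Now sum (4) over the steps $s+1,\dots,s+\ell$. Bounding the integrands from below gives (c). If the conclusion of (b) failed, the sum would be strictly less than $(b-a_i)\exp(d\sum_{j\ne i}(b-a_j)_+)\le\lambda\ell$, which is impossible. ∎

**Definition 3.** Let $u_i(0)=0$ and
$$
u_i(t)=1+\frac1{N-1}\sum_{j\ne i}u_j\big(\tau_{ij}(t-1)\big),\qquad J(t)=\min_{i,j}u_j\big(\tau_{ij}(t)\big). \tag{5}
$$

Consider the random walk that jumps from $(i,t)$ to $(j,\tau_{ij}(t-1))$, where $j\ne i$ is chosen uniformly. Then $u_i(t)$ is its expected number of jumps until it reaches time $0$.

**Lemma 2.**

(a) Each $u_i$ is nondecreasing. For $t\ge1$ and all $j$,
$$
u_j(\tau_{ij}(t-1))\le u_i(t)\le u_i(t-1)+N.
$$

(b) Suppose that every step uses the same strongly connected graph, with mean distance $\bar\rho$. Then $|u_i(t)-t/\bar\rho|\le3N$ and $J(t)\ge t/\bar\rho-4N$.

*Proof.* (a) Monotonicity follows from (5) by induction. We prove the first inequality by induction on $t$. It suffices to treat $j\ne i$ with $s=\tau_{ij}(t-1)\ge1$. Compare the sums that define $u_j(s)$ and $u_i(t)$. For $l\ne i,j$, the term $u_l(\tau_{jl}(s-1))$ is at most $u_l(\tau_{il}(t-1))$ by (3). The remaining term of the first sum is $u_i(\tau_{ji}(s-1))$. By induction it is at most $u_j(s)$, which is the remaining term of the second sum. Hence $u_j(s)\le u_i(t)$.

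Next let $m=\max_{j\ne i}u_j(t)$. By (5),
$$
m\le1+\frac{(N-2)m+u_i(t-1)}{N-1}.
$$
Thus $m\le N-1+u_i(t-1)$. Since $u_i(t)\le1+m$, the second inequality follows.

(b) Let $\rho_{ij}$ be the distance from $j$ to $i$, let $w_i=\sum_j\rho_{ij}$, and set $u_i(t)=0$ for $t<0$. For $j\ne i$ we have $\tau_{ij}(t)=(t+1-\rho_{ij})_+$. So for $t\ge1$,
$$
u_i(t)=1+\frac1{N-1}\sum_{j\ne i}u_j(t-\rho_{ij}).
$$
Since $\sum_{j\ne i}(\rho_{ij}+w_j/N)=(N-1)(\bar\rho+w_i/N)$, the function $(t-w_i/N)/\bar\rho$ satisfies the same recursion. The difference of the two solutions is at most $2N$ in absolute value for $-N\le t\le0$. Afterward it is an average of earlier differences, so the bound persists. Both claims now follow from $w_i\le N^2$, $\bar\rho\ge1$ and $\tau_{ij}(t)\ge t-N$. ∎

## 3 Main Results

One strategy is used for all schedules. Call a triple $(j,\mathbf z,F_j(\mathbf z))$ a *sample*. In the *exclusion strategy*, player $i$ maintains the set
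$$
X_i=\big\{\mathbf y:\ |\mathbf y|\le1,\ \ |F_j(\mathbf z)|\le\alpha|\mathbf y-\mathbf z|\ \text{ for every sample known to } i\big\} \tag{6}
$$
and follows three rules.

- It evaluates $F_i$ at a point of $X_i$ that is farthest from the set of its own earlier evaluation points. The first point is the origin.
- It sends all the samples it knows on every active outgoing link.
- It picks an estimate $\mathbf y_i(t)\in X_i$ and plays the $i$-th block of this estimate.

The set $X_i$ is compact, shrinks over time, and contains $\mathbf x^*$. The strategy uses neither $\beta$ nor the schedule. Let $\varepsilon_{\rm ex}(t)=\sup_{\mathscr C}|\mathbf x(t)-\mathbf x^*|$ be its error, with ties broken by any fixed rule.

### 3.1 Arbitrary Intermittent Communication

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C=C(N,d,\alpha,\beta,\eta)\ge1$ such that, for every schedule, every $q\ge1$ and every $t\ge1$,*
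$$
(1-\eta)\Psi_{q/C}(t)-C\ \le\ \ln\frac1{\varepsilon_{\rm ex}(t)}\ \le\ \ln\frac1{\varepsilon_{\rm opt}(t)}\ \le\ (1+\eta)\Psi_{Cq}(t)+C. \tag{7}
$$

By Lemma 1(a), both logarithms therefore equal $\Psi_q(t)$ up to multiplicative and additive constants.

*Proof.* The middle inequality holds by definition. Split each step into $q$ steps with one evaluation each, and let only the last of them carry messages. The clock of speed $\lambda$ of the new schedule at step $qt$ equals the clock of speed $q\lambda$ of the old schedule at step $t$. We may therefore assume that $q=1$. By Lemma 1(a), each outer inequality may be proved with its own constant.

**Part I: the first inequality.** Put
$$
\kappa=\frac1{1+\eta},\qquad C_0=\Big(1+\frac{4e^2\sqrt D\,\alpha}{\beta}\Big)^D,\qquad \lambda=\frac1{4C_0^{1+\eta}(1+1/\eta)} .
$$
Just after the evaluation of step $t$, let $h_i(t)$ be the largest distance from a point of $X_i$ to the set of evaluation points of player $i$. Put $h_i(0)=2$. Then $h_i$ is nonincreasing.

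If $\mathbf y\in X_j$ and $\mathbf z$ is an evaluation point of player $j$, then (6) gives
$$
|F_j(\mathbf y)|\le|F_j(\mathbf z)|+\alpha|\mathbf y-\mathbf z|\le2\alpha|\mathbf y-\mathbf z|.
$$
All samples are forwarded. Hence, at the end of step $t$,
$$
|F_j(\mathbf y)|\le2\alpha\,h_j(\tau_{ij}(t))\qquad\text{for all }\mathbf y\in X_i\text{ and all }j. \tag{8}
$$
When $\tau_{ij}(t)=0$, this follows from $|\mathbf y-\mathbf x^*|\le2$.

We show by induction on $t$ that, for every $i$,
$$
h_i(t)\le2e^{-\kappa\lfloor p_i(t)\rfloor}. \tag{9}
$$
This holds at $t=0$. Since $h_i$ is nonincreasing, it suffices to treat a step $t$ at which $p_i$ first reaches an integer $k\ge1$. Let $s\ge0$ be the first time with $p_i(s)\ge k-1$. As $\lambda\le1/2$, we have $p_i(t)-p_i(s)\ge1/2$. For $s<r\le t$, put
$$
V_r=\exp\Big(d\sum_{j\ne i}\big(k-1-p_{ij}(r-1)\big)_+\Big).
$$
Equation (4) gives $p_i(r)-p_i(r-1)\le\lambda/V_r$. Therefore
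$$
\sum_{r=s+1}^t\frac1{V_r}\ge\frac1{2\lambda}. \tag{10}
$$

Suppose that $h_i(t)>2e^{-\kappa k}$. By the farthest-point rule, any two evaluation points of player $i$ up to step $t$ are more than $2e^{-\kappa k}$ apart. By (2), a closed cube of side $2\beta e^{-\kappa k}/\sqrt D$ contains at most one of their images under $F$.

The points of steps $r,\dots,t$ lie in the set $X_i$ at the end of step $r-1$. By (8) and the induction hypothesis, each of them satisfies
$$
|F_j|\le4e^2\alpha\,e^{-\kappa k}\,e^{\kappa(k-1-p_{ij}(r-1))_+}\qquad\text{for all }j.
$$
For $j=i$ the last factor equals $1$. The region defined by these bounds is covered by at most $C_0V_r^\kappa$ of the cubes. Thus $t-r+1\le C_0V_r^\kappa$, and
$$
\sum_{r=s+1}^t\frac1{V_r}\le C_0^{1+\eta}\sum_{m\ge1}m^{-1-\eta}\le\frac1{4\lambda}.
$$
This contradicts (10), so (9) holds. Combining (2), (8) and (9) yields
$$
|\mathbf y_i(t)-\mathbf x^*|\le\frac{4\alpha\sqrt N}{\beta}\,e^{-\kappa(\Psi_\lambda(t)-1)}
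$$
for every $i$. Since $\kappa\ge1-\eta$, the first inequality follows.

**Part II: the last inequality.** Let $\delta\in(0,1/4]$ be a constant that depends only on $N,d,\alpha,\beta$, to be fixed in Step 1. Choose an integer $B\ge4$ with
$$
\ln(2B/\delta)\le(1+\eta)\ln(B/2).
$$
Fix $t$, and put
$$
\gamma=\ln(B/2),\qquad\lambda=2NB^D(1+\gamma),\qquad K=\lceil\Psi_\lambda(t)/\gamma\rceil,\qquad\omega_k=(\delta/B)^k .
$$

*Step 1: a family of games.* Let $\Sigma=\{0,\dots,B-1\}$. A node of depth $k\ge0$ is a sequence $v=(v^1,\dots,v^k)$ of elements of $\Sigma^D$. Its center and its cell are
$$
c(v)=\sum_{m=1}^k\omega_mv^m,\qquad Q(v)=\{\xi:|\xi-c(v)|_\infty<\omega_k/2\}.
$$
The cells of the children of $v$ are disjoint. They lie within maximum-norm distance $\delta\omega_k\le\omega_k/4$ of $c(v)$.

Each node $v$ of depth at most $K$ carries a label $U_i(v)\in\Sigma^d$ for each player $i$. Write $U(v)=(U_1(v),\dots,U_N(v))$. The labels define a path: $v_0^*$ is the empty node, and $v_{k+1}^*=(v_k^*,U(v_k^*))$ for $0\le k\le K$.

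Fix a smooth function $\phi$ that equals $1$ on $\{|\xi|_\infty\le1/4\}$ and has compact support in $\{|\xi|_\infty<1/2\}$. Let $Z$ be the $D\times D$ matrix with zero diagonal blocks and all other entries equal to $1$. With $A=I+\delta Z$, $\xi=A\mathbf x$ and $\mu=(\alpha+\beta)/2$, define
$$
f_i(\mathbf x)=-\frac\mu2|\xi_i|^2+\mu\sum_{k=0}^K\ \sum_{v\text{ of depth }k}\omega_{k+1}\,U_i(v)^\top\big(\xi_i-c_i(v)\big)\,\phi\Big(\frac{\xi-c(v)}{\omega_k}\Big). \tag{11}
$$

The Hessian in $\xi$ of the summand of $v$ has norm $O(B\omega_{k+1}/\omega_k)=O(\delta)$. It vanishes outside $Q(v)$, and also on the cells of the children of $v$, where the summand is affine. So at each point at most one summand has a nonzero Hessian.

Since $\partial\xi_i/\partial x_i=I$, the Jacobian of $F$ is $-\mu I+O(\delta)$, uniformly in $B$, $K$ and the labels. Assumption 2 therefore holds for small $\delta$.

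Near $\xi=c(v^*_{K+1})$, the cutoffs of the path nodes equal $1$ and all other cutoffs vanish. At this point $F_i=-\mu\xi_i+\mu\sum_k\omega_{k+1}U_i(v_k^*)=0$. Hence
$$
\mathbf x^*=A^{-1}\big(c(v_K^*)+\omega_{K+1}U(v_K^*)\big). \tag{12}
$$
As $|A\mathbf x^*|_\infty\le\delta$, Assumption 3 holds for small $\delta$.

Finally, $A^{-1}=I-\delta Z+O(\delta^2)$. For small $\delta$, the top-left entry of every block of $A^{-1}$ thus has absolute value at least $\delta/2$. Fix $\delta$ with all these properties.

*Step 2: premature evaluations.* Draw all labels independently and uniformly. By conditioning on the randomness of the strategy, we may assume that it is deterministic. Only steps up to $t$ are considered.

An evaluation of player $i$ at $\mathbf x$ *reads* the labels $U_i(v)$ for which $A\mathbf x\in Q(v)$. By (11), these labels determine the answer. Put
$$
n_i(r)=\lceil p_i(r)/\gamma\rceil,\qquad n_{ij}(r)=n_j(\tau_{ij}(r)).
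$$
The evaluation of player $i$ in step $r$ is *premature at depth $k$* if it reads $U_i(v_k^*)$ and $n_i(r)\le k$. For $-1\le k\le K$, let $\Omega_k$ be the event that no evaluation is premature at any depth at most $k$. These events decrease in $k$. Since $n_i(r)\ge1$ for $r\ge1$, we have $\mathbb P(\Omega_{-1})=\mathbb P(\Omega_0)=1$.

*Step 3: what one player can know.* Fix $i$ and $0\le r\le t$ such that $n=\min_jn_{ij}(r)\le K$. First reveal all labels of depth less than $n$. Then reveal, in chronological order, the labels read by each player $j$ in steps up to $\tau_{ij}(r)$. Let $\mathcal F_{i,r}$ be the resulting $\sigma$-field. It has two properties.

- **(F1)** The information of player $i$ at the end of step $r$ is $\mathcal F_{i,r}$-measurable. Given $\mathcal F_{i,r}$, the unrevealed labels are independent and uniform.
- **(F2)** The node $v_n^*$ and the event $\Omega_{n-1}$ are $\mathcal F_{i,r}$-measurable.

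Property (F1) holds because, by (3), each evaluation point in this process is determined by labels revealed before it. For (F2), the labels of depth less than $n$ determine $v_n^*$. Moreover, an evaluation of player $j$ in step $s$ can be premature at a depth at most $n-1$ only if $n_j(s)<n_{ij}(r)$. In that case $s<\tau_{ij}(r)$, so its point is $\mathcal F_{i,r}$-measurable.

*Step 4: each depth costs at most a factor of two.* We claim that
$$
\mathbb P(\Omega_k)\ge\tfrac12\,\mathbb P(\Omega_{k-1}),\qquad0\le k\le K. \tag{13}
$$
Let $k\ge1$, and assume (13) for all smaller indices. On $\Omega_{k-1}\setminus\Omega_k$, some player $i$ reads $U_i(v_k^*)$ in a step $r$ with $n_i(r)\le k$. The same evaluation reads $U_i(v_{k-1}^*)$, so $\Omega_{k-1}$ forces $n_i(r)=k$.

Fix $(i,r)$ with $n_i(r)=k$. Let $E_{i,r}$ be the event that $\Omega_{k-1}$ holds and this evaluation reads $U_i(v_k^*)$. Put
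$$
n=\min_jn_{ij}(r-1)\le k,\qquad H=\sum_{j\in\mathcal N}\big(k-n_{ij}(r-1)\big)_+\ge k-n .
$$
The evaluation point $\mathbf x$ is $\mathcal F_{i,r-1}$-measurable. So is the node $v$ of depth $k$ with $A\mathbf x\in Q(v)$, if there is one. Consider the $H$ labels
$$
U_j(v^1,\dots,v^m),\qquad j\in\mathcal N,\quad n_{ij}(r-1)\le m\le k-1. \tag{14}
$$

On $E_{i,r}$ we have $v=v_k^*$, so each label in (14) equals $v_j^{m+1}$. On $E_{i,r}$ these labels are also unrevealed. Indeed, their depths are at least $n$, and a reading by player $j$ up to step $\tau_{ij}(r-1)$ would be premature at depth $m\le k-1$.

By (F2), the event that $\Omega_{n-1}$ holds, $v$ exists and the labels (14) are unrevealed belongs to $\mathcal F_{i,r-1}$. It contains $E_{i,r}$. On this event, by (F1), the labels take the required values with conditional probability $B^{-dH}$. Together with the induction hypothesis, this gives
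$$
\mathbb P(E_{i,r})\le B^{-dH}\,\mathbb P(\Omega_{n-1})\le B^{-dH}2^{k-n}\,\mathbb P(\Omega_{k-1})\le e^{-d\gamma H}\,\mathbb P(\Omega_{k-1}). \tag{15}
$$

Let $\Delta_r=p_i(r)-p_i(r-1)$. For every $j$, including $j=i$,
$$
\gamma\big(k-n_{ij}(r-1)\big)_+\ge\big(p_i(r)-p_{ij}(r-1)\big)_+-\gamma.
$$
The integrand in (4) is nondecreasing, so
$$
\lambda\le\Delta_r\exp\Big(d\sum_{j\ne i}\big(p_i(r)-p_{ij}(r-1)\big)_+\Big).
$$
These two bounds give $e^{-d\gamma H}\le B^D\Delta_re^{-\Delta_r}/\lambda$.

For fixed $i$, the steps with $n_i(r)=k$ are consecutive. The first of them has $\Delta_re^{-\Delta_r}\le1$, and the increments of the others sum to at most $\gamma$. Summing (15) over $i$ and $r$, we obtain
$$
\mathbb P(\Omega_{k-1}\setminus\Omega_k)\le\frac{NB^D(1+\gamma)}\lambda\,\mathbb P(\Omega_{k-1})=\tfrac12\,\mathbb P(\Omega_{k-1}).
$$
This proves (13).

*Step 5: the error.* Choose $i,j$ with $p_{ij}(t)=\Psi_\lambda(t)$. Then $\min_ln_{il}(t)=n_{ij}(t)=K$. Let $E$ be the event that $\Omega_{K-1}$ holds and $U_j(v_K^*)$ is unrevealed in $\mathcal F_{i,t}$. Then $E\in\mathcal F_{i,t}$ and $\Omega_K\subseteq E$.

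On $E$, condition on $\mathcal F_{i,t}$ and on all label entries except the first entry of $U_j(v_K^*)$. This fixes $x_i(t)$ and leaves that entry uniform. By (12), its $B$ values give points $x_i^*$ at mutual distance at least $\delta\omega_{K+1}/2$. At most one of these points is closer than $\delta\omega_{K+1}/4$ to $x_i(t)$. Hence, by (13) and $B\ge4$,
$$
\mathbb P\Big(|x_i(t)-x_i^*|\ge\frac{\delta\omega_{K+1}}4\Big)\ge\mathbb P(\Omega_K)-\frac{\mathbb P(\Omega_{K-1})}B\ge2^{-K-2}.
$$
It follows that
$$
\varepsilon_{\rm opt}(t)\ge\frac\delta8\Big(\frac{\delta}{2B}\Big)^{K+1}.
$$
Since $K\le\Psi_\lambda(t)/\gamma+1$ and $\ln(2B/\delta)\le(1+\eta)\gamma$, the last inequality in (7) follows. ∎

**Remark 2.** Give the exclusion strategy $C^2q$ evaluations per step. By (7), it then achieves a fraction $(1-\eta)/(1+\eta)$ of the log-accuracy that is optimal for $q$ evaluations, up to an additive constant. This holds on every schedule and at every step.

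The order of the clock has a simple description. Put $\sigma_0=0$. Let $\sigma_m$ be the first step by which the links used after step $\sigma_{m-1}$ form a strongly connected graph on $\mathcal N$. Call $(\sigma_{m-1},\sigma_m]$ the $m$-th *epoch*. Let $T_m$ be its length, and let $R(t)$ be the number of epochs completed by step $t$.

**Corollary 1.** *There are constants $c',C'>0$, depending only on $N,d,\alpha,\beta,q$, such that on every schedule*
$$
c'\sum_{m=1}^{R(t)-N+1}\ln(1+T_m)-C'\le\ln\frac1{\varepsilon_{\rm ex}(t)}\le\ln\frac1{\varepsilon_{\rm opt}(t)}\le C'\sum_{m=1}^{R(t)}\ln(1+T_m)+C'.
$$
*Each of the two errors tends to zero if and only if $R(t)\to\infty$. Each decays exponentially if and only if $\liminf_{t\to\infty}R(t)/t>0$.*

*Proof.* By Theorem 1 and Lemma 1(a), it suffices to estimate the clock of speed $1$.

Let $g=\ln(1+T_m)/D$. Then $ge^{\nu g}\le(e^g-1)e^{(D-1)g}\le T_m$. Lemma 1(b) gives $p_i(\sigma_m)\ge\Psi_1(\sigma_{m-1})+g$ for all $i$. In each later epoch, information that has not reached everyone reaches at least one new player. Hence
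$$
\Psi_1(\sigma_{m+N-1})\ge\Psi_1(\sigma_{m-1})+g.
$$
Summing over $m\le R(t)-N+1$ counts each increment of $\Psi_1$ at most $N$ times. This gives the lower bound.

For the upper bound, let $P=\max_ip_i(\sigma_{m-1})$. There is a nonempty proper set $S\subset\mathcal N$ such that no link leaving $S$ is active in epoch $m$ before its last step. For $i\notin S$ and $j\in S$, we then have $p_{ij}(\sigma_m-1)\le P$. Lemma 1(c), applied with this single finite bound, gives
$$
p_i(\sigma_m)\le P+\ln(1+T_m),\qquad i\notin S.
$$
A second application, with $i\in S$ and $j\notin S$, gives $p_i(\sigma_m)\le P+2\ln(1+T_m)$ for $i\in S$. In the unfinished epoch, some pair $i\ne j$ has $\tau_{ij}(t)\le\sigma_{R(t)}$. Therefore $\Psi_1(t)\le2\sum_{m\le R(t)}\ln(1+T_m)$.

The two criteria follow from $T_m\ge1$ and from Jensen's inequality, which bounds the last sum by $R(t)\ln(1+t/R(t))$. ∎

### 3.2 Intermittent Communication with Many Local Evaluations

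At high speed, the clock is governed by the linear recursion (5). The next lemma shows this in a form that also allows a block of steps to be treated as one step.

**Lemma 3.** *Let $\hat\tau_{ij},\hat u_i,\hat J$ belong to a second sequence of link sets on $\mathcal N$. Let $0=t_0<t_1<\cdots$ be a finite or infinite sequence of integers, and let $\ell,\theta\ge1$ be integers.*

*(a) Put $s_0=0$ and $s_m=t_{m-1}+\ell$. Suppose that $\tau_{ij}(t_m)\ge s_{\hat\tau_{ij}(m)}$ for all $i,j,m$. If $\lambda\ell$ is sufficiently large in terms of $N$, then*
$$
\Psi_\lambda(t_m)\ge\frac{\ln(\lambda\ell)-\ln(N\ln(\lambda\ell))}{\nu}\,\hat J(m).
$$

*(b) Suppose that $t_m-t_{m-1}\ge\theta$ and $\tau_{ij}(t_m-\theta)\le t_{\hat\tau_{ij}(m-1)}$ for all $m\ge1$ and $i\ne j$. Then, for $\lambda,L\ge1$,*
$$
p_i(t_m)\le\frac{\ln(\lambda L)}\nu\,\hat u_i(m)+\big(1+\lambda(\theta-1)\big)m+\frac{t_m}L .
$$

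*Proof.* (a) Let $g$ be the coefficient of $\hat J(m)$. For large $\lambda\ell$ we have $0\le g\le\ln(\lambda\ell)$, and so $Nge^{\nu g}\le\lambda\ell$. We show by induction that $p_i(s_m)\ge g\hat u_i(m)$.

Put $a_j=g\hat u_j(\hat\tau_{ij}(m-1))$ and $b=g\hat u_i(m)$. The induction hypothesis gives $p_{ij}(t_{m-1})\ge a_j$ for all $j$. By Lemma 2(a), $b\ge a_j$ and $b-a_i\le Ng$. By (5), $\sum_{j\ne i}(b-a_j)=(N-1)g$. Lemma 1(b) now gives $p_i(s_m)\ge b$.

Hence $p_{ij}(t_m)\ge g\hat u_j(\hat\tau_{ij}(m))\ge g\hat J(m)$ for all $i,j$.

(b) Write the claimed bound as $g\hat u_i(m)+Y_m$ with $g=\ln(\lambda L)/\nu$, and use induction on $m$. Put $b=p_i(t_m-\theta+1)$ and $\ell_m=t_m-t_{m-1}$. Since $p_i(t_m)\le b+\lambda(\theta-1)$, it suffices to show that
$$
b\le g\hat u_i(m)+Y_{m-1}+1+\ell_m/L. \tag{16}
$$
If $b\le p_i(t_{m-1})+1$, this follows from the induction hypothesis.

Otherwise, apply Lemma 1(c) with $a_j=g\hat u_j(\hat\tau_{ij}(m-1))+Y_{m-1}$, and keep only the integral over $[b-1,b]$. This gives
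$$
d\sum_{j\ne i}(b-1-a_j)\le\ln(\lambda\ell_m)\le\ln(\lambda L)+\ell_m/L .
$$
Dividing by $\nu$ and using (5) proves (16). ∎

**Theorem 2.** *For every schedule and every fixed $t\ge1$,*
$$
\lim_{q\to\infty}\frac{\ln(1/\varepsilon_{\rm opt}(t))}{\ln q}=\lim_{q\to\infty}\frac{\ln(1/\varepsilon_{\rm ex}(t))}{\ln q}=\frac{J(t)}{d(N-1)} .
$$

*Proof.* Apply Lemma 3 with the second sequence equal to the given schedule, with $t_m=m$, and with $\ell=\theta=L=1$. It shows that $\Psi_\lambda(t)/\ln\lambda\to J(t)/\nu$ as $\lambda\to\infty$. The constant in (7) does not depend on $q$. Divide (7) by $\ln q$, let $q\to\infty$, and then let $\eta\to0$. ∎

### 3.3 Periodically and Quasi-periodically Intermittent Communication

In the rest of Section 3, $q$ is fixed and the schedules are synchronous, as in [1]. Define the exponential rates
$$
r_{\rm ex}=\liminf_{t\to\infty}\frac1t\ln\frac1{\varepsilon_{\rm ex}(t)},\qquad r_{\rm opt}=\limsup_{t\to\infty}\frac1t\ln\frac1{\varepsilon_{\rm opt}(t)}.
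$$
Then $r_{\rm ex}\le r_{\rm opt}$.

The *$(\theta,T)$-periodic* schedule repeats $\theta$ communication steps followed by $T-\theta$ silent steps. A schedule is *$(\theta,T)$-quasi-periodic* if any $T$ consecutive steps include the first of $\theta$ consecutive communication steps. This covers the sampled form of the quasi-periodicity assumption in [1].

**Theorem 3.** *Let Assumption 1 hold, fix $\theta$, and let $T\to\infty$.*

*(a) Uniformly over all $(\theta,T)$-quasi-periodic schedules, $r_{\rm ex}\ge(1-o(1))\,\Gamma_\theta\,(\ln T)/T$.*

*(b) On the $(\theta,T)$-periodic schedule, both $r_{\rm ex}$ and $r_{\rm opt}$ equal $(1+o(1))\,\Gamma_\theta\,(\ln T)/T$.*

*In particular, no strategy has a larger constant in (a).*

*Proof.* In Lemma 3, let the second sequence use at every step all pairs $(j,i)$ with $1\le\mathrm{dist}(j,i)\le\theta$. Its distances are $\rho_{ij}=\lceil\mathrm{dist}(j,i)/\theta\rceil$, and its mean distance is $\bar\rho_\theta$. For $i\ne j$, we have $\hat\tau_{ij}(m)=(m+1-\rho_{ij})_+$. Fix $\eta$, and let $C$ be the constant of Theorem 1.

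(a) Put $\ell=\lceil T/\ln T\rceil$ and $t_m=m(\ell+T+\theta)$. Each block $(t_{m-1},t_m]$ contains at least $\theta$ communication steps after its first $\ell$ steps. Information from $j$ therefore reaches $i$ within $\rho_{ij}$ blocks, which is the hypothesis of Lemma 3(a). With $\lambda=q/C$, Lemma 2(b) and Theorem 1 give
$$
r_{\rm ex}\ge(1-\eta)\,\Gamma_\theta\,\frac{\ln(\lambda\ell)-\ln(N\ln(\lambda\ell))}{\ell+T+\theta}.
$$
The fraction is asymptotic to $(\ln T)/T$, and $\eta$ is arbitrary.

(b) Put $t_m=(m-1)T+\theta$ for $m\ge1$. Each block consists of zero or more silent steps followed by $\theta$ communication steps. For $i\ne j$, the interval $(t_{(m-\rho_{ij})_+},\,t_m-\theta]$ contains at most $(\rho_{ij}-1)\theta<\mathrm{dist}(j,i)$ communication steps. So the hypothesis of Lemma 3(b) holds.

Take $\lambda=Cq$ and $L=T$, and note that $\Psi_\lambda(t)\le p_i(t_m)$ for $t\le t_m$. Lemma 2(b) and Theorem 1 give
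$$
r_{\rm opt}\le(1+\eta)\,\frac{\Gamma_\theta\ln(\lambda T)+2+\lambda\theta}{T}.
$$
Together with (a), this proves (b). ∎

### 3.4 Aperiodically Intermittent Communication with Average Communication Ratio

Let $M(t)$ be the number of communication steps up to step $t$.

**Theorem 4.** *Let Assumption 1 hold, let $\vartheta\in(0,1)$, and consider synchronous schedules.*

*(a) As $\vartheta\to0$, the suprema of $r_{\rm opt}$ and of $r_{\rm ex}$ over all schedules with $\limsup M(t)/t\le\vartheta$ both equal*
$$
(1+o(1))\,\frac{\vartheta\ln(1/\vartheta)}{d(N-1)\,\bar\rho_1}.
$$
*This asymptotic value is attained by one communication step in every $\lceil1/\vartheta\rceil$ steps.*

*(b) With the constants of Corollary 1, every schedule with $\liminf M(t)/t\ge\vartheta$ has $r_{\rm ex}\ge c'\vartheta\ln2$. Some schedule with $M(t)/t\to\vartheta$ has $r_{\rm opt}\le C'\vartheta\ln2$.*

*(c) If $\liminf M(t)/t=0$, then $\varepsilon_{\rm opt}(t)$ does not decay exponentially.*

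*Proof.* (a) Attainment follows from Theorem 3 with $\theta=1$. For the converse, let $t_m$ be the $m$-th communication step. As in the proof of Theorem 3(b), Lemma 3(b) applies with $\theta=1$ and with the second sequence constantly equal to $\mathcal E$.

For $i\ne j$ we have $\tau_{ij}(t)\le t_{M(t)}$. Taking $\lambda=Cq$ and $L=1/\vartheta$, we obtain
$$
\Psi_\lambda(t)\le\frac{\ln(\lambda/\vartheta)}\nu\Big(\frac{M(t)}{\bar\rho_1}+3N\Big)+M(t)+\vartheta t .
$$
Theorem 1 now gives $r_{\rm opt}\le(1+\eta)\,\vartheta\,(\Gamma_1\ln(\lambda/\vartheta)+2)$ for all the schedules considered. Since $\eta$ is arbitrary, (a) follows.

(b), (c) On a synchronous schedule $R(t)=M(t)$. Corollary 1 gives (c) and the first claim of (b).

For the second claim, use consecutive cycles $n=1,2,\dots$. Cycle $n$ has $n$ steps, of which the first $\lceil\vartheta n\rceil$ are communication steps. Then $M(t)=\vartheta t+O(\sqrt t)$, and only $O(\sqrt t)$ epochs up to step $t$ are longer than one step. Hence
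$$
\sum_{m\le R(t)}\ln(1+T_m)\le\vartheta t\ln2+O(\sqrt t\ln t),
$$
and Corollary 1 applies. ∎

**Remark 3.** Theorem 3 of [1] requires the ACR to exceed a positive threshold. In the present model, every positive ratio permits exponential convergence. However, the ratio does not determine the optimal rate. For small $\vartheta$, the best and worst schedules with ratio $\vartheta$ differ by a factor of order $\ln(1/\vartheta)$.

**Remark 4.** The results have three limitations.

- They count gradient evaluations only. The exclusion strategy solves a nonconvex geometric problem for each evaluation, and the constants in the proofs grow at least exponentially with $D$.
- They are worst-case statements over $\mathscr C$, which places no bound on third derivatives. Narrower classes, such as quadratic games, can be solved faster.
- The converse covers fixed-step discretizations of continuous-time strategies. It does not cover a continuum of exact gradient evaluations.

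## 4 Numerical Examples

The values below are calculated from the theorems. They are not simulation results.

### 4.1 Synchronous Communication among Five Players

Let $N=5$ and $d=1$. By Theorem 3, the optimal long-run contraction factor per period is $T^{-\Gamma_\theta+o(1)}$. Table 1 lists $\Gamma_\theta$ for the directed ring used in [1] and for two other graphs. For planar actions, each value of $\Gamma_\theta$ is halved.

**Table 1.** Optimal exponents per period.

| Graph | Diameter | $\theta$ | $\bar\rho_\theta$ | $\Gamma_\theta$ |
|---|---|---|---|---|
| Directed ring | 4 | 1 | 5/2 | 1/10 |
| Directed ring | 4 | 2 | 3/2 | 1/6 |
| Directed ring | 4 | 3 | 5/4 | 1/5 |
| Directed ring | 4 | $\ge4$ | 1 | 1/4 |
| Undirected ring | 2 | 1 | 3/2 | 1/6 |
| Undirected star | 2 | 1 | 8/5 | 5/32 |

The last two graphs have the same diameter but different optimal rates. On the directed ring, four consecutive communication steps inform every player and yield the exponent $1/4$. Four well-separated steps yield $4/10$.

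### 4.2 A Ring with One Active Link per Step

On the directed ring $1\to2\to\dots\to N\to1$, activate in step $t$ only the link that leaves player $i\equiv t\pmod N$. For this player, $\tau_{ij}(t-1)=(t-\mathrm{dist}(j,i))_+$ for all $j\ne i$. The values $u_i(t)$ with $i\equiv t$ therefore satisfy the same recursion as on the ring with all links active, whose mean distance is $N/2$.

Since $\tau_{ij}(t)\ge t-2N$ for all $i,j$, Lemma 2 gives $J(t)=2t/N+O(1)$ on both schedules. By Theorem 2, their exponents differ by a quantity that is bounded in $t$. The staggered schedule achieves this with a fraction $1/N$ of the transmissions.

## 5 Conclusions

For strongly monotone games of fixed dimension with Lipschitz partial gradients, the precision clock determines the minimax log-error of every communication schedule up to constants. One strategy attains it without knowing the schedule. With many evaluations per step, the exact exponent is the expected length of a backward random walk divided by $d(N-1)$. With rare synchronous communication, the optimal rate is set by the mean distance of the graph, and evenly spaced single steps are asymptotically the best use of a given ratio. It remains open to attain these rates with inexpensive local computation, and to find the corresponding laws for noisy evaluations.
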